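\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{proc}{Algorithm}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\cI}{\mathcal I}
\newcommand{\cC}{\mathcal C}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Id}{\mathrm{Id}}

\title{Finite-sample Inference on Transformation Models, Efficient at Regular Distributions: a Local Rank Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper constructs confidence sets for the coefficients of a transformation model in which both the transformation and the error distribution are unknown. The sets are computed from local ranks and calibrated by uniform random permutations. They have at least nominal coverage for every sample size and design, provided that the responses are independent and stochastically increasing in a linear index. For random samples of fixed dimension, they are also asymptotically equal to the efficient confidence ellipsoid of this monotone index model. Efficiency requires light-tailed covariates, one of which has a conditional density of bounded variation, a Hellinger-Lipschitz response law and nonsingular information. A second construction, with a worst-case critical value, has finite-sample coverage in the additive model with strictly increasing transformation and continuous errors. If in addition the index density is continuous and positive on an interval that supports it, this construction attains that model's own information bound for a class of log-concave errors that includes the normal, logistic and extreme value laws.
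\end{abstract}

\section{Introduction}

Let a response $Y$ depend on covariates $X\in\R^{d+1}$ through
\begin{equation}\label{add}
Y=H(X^\top\beta+\varepsilon),
\end{equation}
where $H$ is nondecreasing, $\varepsilon$ is independent of $X$, and neither $H$ nor the law of $\varepsilon$ is known. Linear, Box--Cox, proportional hazards, proportional odds, Tobit and ordered response regressions all have this form. The scale of $\beta$ is not identified, so we write $X=(W^\top,Z)^\top$ and use the index $T(\theta)=W^\top\theta+Z$, $\theta\in\R^d$, with true value $T=T(\theta_0)$. Model \eqref{add} and the generalized regression model of Han (1987) both lie in the \emph{monotone index model}
\begin{equation}\label{mono}
Y\mid X\sim P_T,\qquad P_t\ \text{stochastically nondecreasing in }t .
\end{equation}

The usual estimator of $\theta_0$ is Han's maximum rank correlation (MRC) estimator, whose asymptotic normality is due to Sherman (1993). Its criterion is a step function, which makes inference difficult. Sherman used numerical derivatives, and Subbotin (2008) justified the bootstrap. Zhang, Jin, Shao and Ying (2013) adapted the self-induced smoothing of Brown and Wang (2005) and obtained a consistent sandwich variance with no bandwidth to choose. All three methods guarantee coverage only in the limit and under smoothness conditions. They also inherit the inefficiency of the MRC estimator.

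Efficient estimators are known for several index models under stronger smoothness conditions (Klein and Spady, 1993; Delecroix, H\"ardle and Hristache, 2003), again with asymptotic coverage only. Finite-sample guarantees face a basic obstacle. The hypothesis $\theta_0=\theta$ asserts that $Y$ and $X$ are independent given $T(\theta)$, and without further restrictions conditional independence has no valid test with nontrivial power (Shah and Peters, 2020). Local permutation tests control their level approximately under smoothness (Kim et al., 2022; Chen, Hore and Barber, 2026).

Order restrictions can remove the obstacle. Rosen and Ura (2020) gave finite-sample confidence sets for binary response under a median restriction. Closest to our work, Hore, Soloff, Barber and Samworth (2025) gave a finite-sample test of conditional independence under stochastic monotonicity, and inverting it yields a valid confidence set in \eqref{mono}. Their statistics are sums over disjoint pairs of kernels that obey a monotonicity constraint, and their power theory concerns a single hypothesis. The efficient score in \eqref{mono} is unknown and need not be monotone in $Y$.

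We show that finite-sample coverage and efficiency can be had together. Our confidence set covers $\theta_0$ throughout \eqref{mono}, for every sample size and design. For fixed $d$ and under Assumptions 1--3 below, it is asymptotically the efficient ellipsoid of that model, and a variant gives efficient bounds for single coefficients. If moreover $E(W\mid T)$ is affine, as for normal covariates, the set is asymptotically as small as if $H$ and the error law were known up to location and scale. For other designs the additive structure of \eqref{add} can carry more information. A second construction recovers all of it when $H$ is strictly increasing and Assumption 4 also holds. Results of this kind are known for linear regression (H\'ajek, 1962) and for a bounded mean (Romano and Wolf, 2000). We know of none for a general response with unknown transformation and unknown error law.

Our starting point is the self-induced smoothed criterion of Zhang et al. After subtraction of the rank correlation at $\theta_0$, it becomes, up to a constant, a positively weighted count of inversions, with weights that near $\theta_0$ concentrate on pairs with close indices. By a classical coupling (Lehmann, 1966), such a count is largest when the responses are pure noise. The new observation is that any Lipschitz local rank statistic acquires the same property when a multiple of the local inversion count is added to it. For sliding windows the linear part of that count telescopes, so the correction costs nothing asymptotically.

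Section 2 gives the method, its properties and their proofs. Section 3 treats censoring and the additive model, Section 4 compares variances, and Section 5 discusses limitations. Supporting lemmas are collected in the Appendix.

\section{Main Results}

\subsection{Methods}

Let $(X_i,Y_i)$, $i\le n$, follow \eqref{mono}, with responses that are independent given the covariates. To break ties, attach an independent uniform variable $\xi_i$ to $Y_i$ and order the pairs lexicographically. The distribution function of the pair,
\[
F_t(y,\xi)=(1-\xi)P_t(-\infty,y)+\xi P_t(-\infty,y],
\]
has no jumps and is nonincreasing in $t$. From now on $Y_i$ and $P_t$ denote the pair and its law. Given the covariates, the unobserved variables $U_i=F_{T_i}(Y_i)$ are independent and uniform. Almost surely
\begin{equation}\label{couple}
T_i\le T_j\ \text{ and }\ Y_i>Y_j\quad\Longrightarrow\quad U_i>U_j,
\end{equation}
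because $U_i\ge F_{T_j}(Y_i)\ge U_j$.

Let $r_i=r_i(\theta)$ be the rank of $T_i(\theta)$, with ties broken by label. Fix an integer $1\le m<n/2$. Write $i\sim j$ if $r_i-r_j\in\{\pm1,\dots,\pm m\}$ modulo $n$, and put $\bar x_i=(2m)^{-1}\sum_{j\sim i}x_j$. Choose Lipschitz scores $a_i:[0,1]\to\R$ with $\int a_i=0$, and let $a_i^0$ be the average of $a_i$ over $\{0,1/(2m),\dots,1\}$. For a response vector $y$, define the local ranks, the score statistic and the centered inversion count by
\begin{gather*}
R_i(y)=\frac1{2m}\sum_{j\sim i}\one\{y_j<y_i\},\qquad
S_\theta(y)=\frac1{\sqrt n}\sum_iW_i\{a_i(R_i(y))-a_i^0\},\\
N_\theta(y)=\frac1{m\sqrt n}\sum_{i\sim j,\ r_i<r_j}\big(\one\{y_i>y_j\}-\tfrac12\big).
\end{gather*}
With $x^{\otimes2}=xx^\top$, put
\[
\hat V_\theta=\frac1n\sum_i(W_i-\bar W_i)^{\otimes2}\int a_i^2+\frac1n\Id,\qquad
L_\theta=\|\hat V_\theta^{-1/2}\|\max_i|W_i|\,\|a_i'\|_\infty .
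\]
The test statistic is
\begin{equation}\label{stat}
M_\theta(y)=\Lambda_\theta(S_\theta(y))+L_\theta N_\theta(y).
\end{equation}
For a confidence region, or for a lower bound on $e^\top\theta_0$ with a given $e\ne0$, we take respectively
\begin{align}
\Lambda_\theta(x)&=|\hat V_\theta^{-1/2}x|,\label{L1}\\
\Lambda_\theta(x)&=\max\big\{v^\top x/(v^\top\hat V_\theta v)^{1/2},\ |\hat V_\theta^{-1/2}x|-\log n\big\},\label{L2}
\end{align}
where $v\neq0$ is specified below. Distant values of $\theta$ are excluded by Han's criterion:
\begin{gather*}
Q_n(\theta)=\frac1{n(n-1)}\sum_{i\ne j}\one\{Y_i>Y_j,\ r_i(\theta)>r_j(\theta)\},\\
\Theta_n=\{\theta:Q_n(\theta)\ge\max Q_n-\lambda_n\},\qquad \lambda_n=\{(2/n)\log(n^{2d+1}/\alpha)\}^{1/2}.
\end{gather*}

\begin{proc}[Level $1-\alpha$]\
\begin{enumerate}
\item Choose the $a_i$, and $v$ if needed, without using $Y_1,\dots,Y_n$.
\item Let $c_\theta$ be the $1-\alpha+\alpha/n$ quantile of $M_\theta(y)$ when $y$ is a uniform random permutation.
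\item Report $\cC_n=\{\theta\in\Theta_n:M_\theta(Y)\le c_\theta\}$. With \eqref{L2}, report $\underline\vartheta_n=\inf\{e^\top\theta:\theta\in\cC_n\}$.
\end{enumerate}
\end{proc}

The simplest choice is the \emph{Wilcoxon scores} $a_i(u)=2u-1$. For the other choices we follow H\'ajek (1962) and set aside a vanishing part of the data, here two further samples of size $n_0=\lceil n/\log n\rceil$. Let $\check\theta$ maximize the rank correlation of the first of these pilot samples.

Put $h=(\log n)^{-2}$ and $\phi_l(u)=\sqrt2\cos(\pi lu)$. Let cell $k\in\mathbb Z$ consist of the observations in the first pilot with $|T_i(\check\theta)-kh|\le n^{-1/6}$, and let $\hat F_k$ be the empirical distribution function of their responses. Call a cell usable if it holds at least $n^{2/3}$ observations. Set
\begin{equation}\label{Jhat}
\hat J_{kh}(u)=\sum_{1\le l\le\log n}\phi_l(u)\,\frac1h\int\phi_l(\hat F_k)\,d\hat F_{k+1}
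\end{equation}
if cells $k$ and $k+1$ are usable, and $\hat J_{kh}=0$ otherwise. Define $\hat J_t$ by linear interpolation in $t$. The \emph{adaptive scores} are $a_i=\hat J_{T_i(\check\theta)}$. For Wilcoxon scores we write $\hat J_t(u)=2u-1$.

To choose $v$, compute $S_\theta$ from the second pilot. Let $\tilde A$ have columns
\begin{equation}\label{slope}
(S_{\check\theta}-S_{\check\theta+n^{-1/5}e_k})/(n^{-1/5}\sqrt{n_0}),\qquad k=1,\dots,d,
\end{equation}
where the $e_k$ are the coordinate vectors. Take $v^\top=e^\top\tilde A^{-1}$, or $v=e$ if $\tilde A$ is singular.

\begin{remark}
The second entry of \eqref{L2} confines the nuisance coordinates to a region in which the first entry is insensitive to them. Projection over a preliminary confidence set is used in this way by Berger and Boos (1994) and Chaudhuri and Zivot (2011).
\end{remark}

\subsection{Finite- and large-sample properties}

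\begin{thm}\label{cover}
In model \eqref{mono}, for every $n>2m$, every $d$ and every choice in step 1 of Algorithm 1,
\[
P(\theta_0\in\cC_n\mid\text{covariates, pilot samples})\ge1-\alpha .
\]
\end{thm}

No smoothness or moment condition is imposed, and $\theta_0$ need not be identified. The following assumptions are used only to describe the size of $\cC_n$.

\begin{assumption}
The observations are independent and identically distributed, $d$ is fixed, and $Ee^{c|X|}<\infty$ for some $c>0$. Given $W=w$, the index $T$ has a density $g(\cdot\mid w)$ whose total variation is bounded uniformly in $w$.
\end{assumption}

\begin{assumption}
The $P_t$ have densities $p_t$ with respect to a common measure, and $\|\sqrt{p_t}-\sqrt{p_s}\|_{L^2}\le C|t-s|$ for all $s,t$.
\end{assumption}

Hellinger distance contracts under measurable maps. So Assumption 2 holds in \eqref{add}, for any $H$, if $\varepsilon$ has finite Fisher information for location. A Lipschitz curve in a Hilbert space is differentiable almost everywhere, and the derivative of $\sqrt{p_t}$ vanishes on $\{p_t=0\}$. We may therefore write it as $\frac12J_t(F_t)\sqrt{p_t}$, where $J_t\in L^2[0,1]$ is the score on the quantile scale and $\|J_t\|\le2C$. Let $g$ be the density of $T$, $\mu(t)=E(W\mid T=t)$ and $\Sigma(t)=\Var(W\mid T=t)$.

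\begin{assumption}
The matrix $\cI=E[\Sigma(T)\|J_T\|^2]$ is positive definite.
\end{assumption}

Let $K_t(u)=2u-1$ for Wilcoxon scores and $K_t=J_t$ for adaptive scores. Define
\begin{gather*}
A=E[\Sigma(T)\langle K_T,J_T\rangle],\qquad V=E[\Sigma(T)\|K_T\|^2],\qquad D=A^{-1}VA^{-1},\\
\theta_n^\circ=\theta_0+\frac1nA^{-1}\sum_i\{W_i-\mu(T_i)\}K_{T_i}(U_i).
\end{gather*}
Both $A$ and $V$ are positive definite, by Assumption 3 and Lemma \ref{deriv}, and $\sqrt n(\theta_n^\circ-\theta_0)$ converges in law to $N(0,D)$. Let $z_\alpha$ and $\chi^2_{d,\alpha}$ denote upper $\alpha$ quantiles.

\begin{thm}\label{shape}
Suppose that \eqref{mono} and Assumptions 1--3 hold, and let $m=\lfloor n^\kappa\rfloor$ for some $0<\kappa<1/2$. Use Wilcoxon or adaptive scores.
\begin{enumerate}
\item[(i)] Put $\mathcal E_n(x)=\{\theta:n(\theta-\theta_n^\circ)^\top D^{-1}(\theta-\theta_n^\circ)\le x\chi^2_{d,\alpha}\}$. With \eqref{L1}, for every $0<\epsilon<1$,
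\[
P\{\mathcal E_n(1-\epsilon)\subset\cC_n\subset\mathcal E_n(1+\epsilon)\}\to1 .
\]
\item[(ii)] With \eqref{L2}, $\ \underline\vartheta_n=e^\top\theta_n^\circ-z_\alpha(e^\top De/n)^{1/2}+o_p(n^{-1/2})$.
\end{enumerate}
For adaptive scores, $D=\cI^{-1}$.
\end{thm}

Applying (ii) to $e$ and $-e$ at level $\alpha/2$ gives a two-sided interval. The next theorem shows that $\cI^{-1}$ cannot be improved.

\begin{thm}\label{optimal}
Consider any lower confidence bounds $\vartheta_n$ for $e^\top\theta_0$, based on $n+o(n)$ observations, with coverage at least $1-\alpha$ throughout \eqref{mono}. At a distribution in \eqref{mono} satisfying Assumptions 1--3, for all $x>0$,
\[
\limsup_nP(\vartheta_n>e^\top\theta_0-x/\sqrt n)\le\Phi\{x/(e^\top\cI^{-1}e)^{1/2}-z_\alpha\}.
\]
The bound $\underline\vartheta_n$ of Theorem \ref{shape}(ii) with adaptive scores attains this limit. If \eqref{add} holds and $\mu$ is affine, the inequality persists when coverage is required only in the parametric model $Y=H(\beta_0+X^\top\beta+\varepsilon)$ with known $H$ and known error law.
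\end{thm}

\subsection{Proofs}

\begin{proof}[Proof of Theorem \ref{cover}]
Condition on the covariates and pilots, and take $\theta=\theta_0$. By \eqref{couple}, a pair of neighbors that $Y$ and $U$ order differently is an inversion of $U$ and not of $Y$. There are thus $m\sqrt n\{N_\theta(U)-N_\theta(Y)\}$ such pairs. Each changes two local ranks by $1/(2m)$, so
\begin{equation}\label{dom}
\|\hat V_\theta^{-1/2}\|\,|S_\theta(Y)-S_\theta(U)|\le L_\theta\{N_\theta(U)-N_\theta(Y)\}.
\end{equation}
Both versions of $\Lambda_\theta$ have Lipschitz constant at most $\|\hat V_\theta^{-1/2}\|$. Hence $M_\theta(Y)\le M_\theta(U)$, and $P\{M_\theta(Y)>c_\theta\}\le\alpha-\alpha/n$.

A collection of $k$ affine functions on $\R^d$ has at most $\sum_{j\le d}2^j\binom kj\le(2k+1)^d$ sign patterns. Therefore $r(\theta)$ takes at most $n^{2d}$ values. For each value, $Q_n(\theta)-Q_n(\theta_0)$ has nonpositive mean by \eqref{couple}, and changes by at most $2/n$ when one response changes. The bounded differences inequality gives $P(\theta_0\notin\Theta_n)\le n^{2d}e^{-n\lambda_n^2/2}=\alpha/n$.
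\end{proof}

The remaining proofs use the following conventions. Put $\delta=\theta-\theta_0$ and $\ell_n=(\log n)^2$. Bounds hold uniformly over $|\delta|\le n^{-1/5}$ on events of probability tending to one; on these events all $|W_i|$ and $|T_i|$ are at most $\ell_n$. We write $x\lesssim y$ for $|x|\le C(\log n)^Cy$. A quantity is \emph{small} if it is $O(n^{-c})$ for some $c>0$, and $x\doteq y$ means that $(x-y)/(1+\sqrt n|\delta|)$ is small.

The norms $\|\cdot\|_p$, $p\ge2$, are conditional on the covariates and pilots. Our statistics take only polynomially many forms as $\theta$ varies. By Markov's inequality, such a statistic is small if each form has norm at most $C_pn^{-c}$ for all $p$.

For martingale differences, Burkholder's inequality gives
\begin{equation}\label{burk}
\Big\|\sum x_i\Big\|_p^2\le C_p\sum\|x_i\|_p^2 .
\end{equation}
Applying it twice to the degenerate part of the Hoeffding decomposition gives the \emph{projection bound}: a sum of terms $h_{ij}(Y_i,Y_j)$ over $k$ pairs $i\neq j$, each term bounded by one, is within $C_p\sqrt k$ of its H\'ajek projection in $\|\cdot\|_p$.

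Only $2m$ observations have unequal numbers of upper and lower neighbors, and the relation $\sim$ is symmetric. Consequently
\begin{equation}\label{tele}
\Big|\sum_{i\sim j,\,r_i<r_j}(x_i-x_j)\Big|\le4m^2\max|x_i|,\qquad \sum x_i\bar y_i=\sum\bar x_iy_i .
\end{equation}
Also, if $k$ has total variation $\mathrm{TV}(k)$ over the range of the indices, then
\begin{equation}\label{bv}
\sum_i\max_{j\sim i}|k(T_j(\theta))-k(T_i(\theta))|\le4m\,\mathrm{TV}(k).
\end{equation}
Let $s_i=\max_{j\sim i}|T_j(\theta)-T_i(\theta)|$ and $\tau_i=\max_{j\sim i}|T_j-T_i|$. By \eqref{bv},
\begin{equation}\label{width}
\tau_i\lesssim s_i+|\delta|,\qquad\sum s_i\lesssim m,\qquad\sum\tau_i\lesssim m+n|\delta|,\qquad\sum\tau_i^2\lesssim m+n|\delta|^2 .
\end{equation}

\begin{proposition}\label{linear}
Under the conditions of Theorem \ref{shape}, put $\gamma(t)=\langle\hat J_t,J_t\rangle$ and
\[
\Xi_n=\frac1{\sqrt n}\sum_i\{W_i-\mu(T_i)\}\hat J_{T_i}(U_i),\qquad A_n=\int\Sigma(t)\gamma(t)g(t)\,dt .
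\]
Then $S_\theta(U)-\Xi_n$ and $N_\theta(U)$ are small, and
\[
S_\theta(Y)\doteq\Xi_n-\sqrt nA_n\delta,\qquad N_\theta(Y)\doteq0 .
\]
Moreover $A_n\to A$ and, uniformly, $\hat V_\theta\to V$ in probability.
\end{proposition}

\begin{proof}
We use the bounds on $\hat J$ in Lemma \ref{pilot} throughout. With Lemma \ref{mrc} they give
\begin{equation}\label{aclose}
\|a_i-\hat J_t\|_\infty\lesssim n^{-1/5}+|t-T_i| .
\end{equation}

\emph{Step 1: the statistics at $U$.} Write
\[
a_i(R_i(U))-a_i^0=a_i(U_i)+a_i'(U_i)\{R_i(U)-U_i\}+x_i .
\]
The rank $R_i(U)$ is uniform on its grid, so $x_i$ has mean zero. Also $\|x_i\|_p\lesssim1/m$, by Taylor's theorem. Divide the observations into $O(m)$ classes of size $O(n/m)$, within each of which the windows are disjoint. Applying \eqref{burk} to each class gives $\|n^{-1/2}\sum W_ix_i\|_p\lesssim m^{-1/2}$.

The kernel $a_i'(U_i)(\one\{U_j<U_i\}-U_i)$ has conditional mean $0$ given $U_i$ and $-a_i(U_j)$ given $U_j$. With $\psi_i=W_ia_i$, the projection bound therefore gives
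\begin{equation}\label{hajek}
\Big\|S_\theta(U)-n^{-1/2}\sum_i(\psi_i-\bar\psi_i)(U_i)\Big\|_p\lesssim m^{-1/2}.
\end{equation}
By \eqref{width}, \eqref{aclose} and Lemma \ref{design}, the average over $i$ of $\|\psi_i-\bar\psi_i-\{W_i-\mu(T_i)\}\hat J_{T_i}\|_\infty^2$ is small. Hence $S_\theta(U)-\Xi_n$ is small, by \eqref{burk}. The same approximations, Lemma \ref{pilot} and the law of large numbers give the limits of $\hat V_\theta$ and $A_n$.

The projection of $\one\{U_i>U_j\}-\frac12$ is $U_i-U_j$. By \eqref{tele} and the projection bound, $\|N_\theta(U)\|_p\lesssim m/\sqrt n+m^{-1/2}$.

\emph{Step 2: the change from $U$ to $Y$.} Let $\pi_{ij}=\one\{Y_j<Y_i\}-\one\{U_j<U_i\}=-\pi_{ji}$. By Lemma \ref{deriv},
\begin{equation}\label{disc}
E(|\pi_{ij}|\mid Y_i)=|F_{T_j}(Y_i)-F_{T_i}(Y_i)|\le C|T_i-T_j| .
\end{equation}
Put $\Delta_i=(2m)^{-1}\sum_{j\sim i}|\pi_{ij}|\le1$. Hoeffding's inequality given $Y_i$ shows that, for all $i$ and all orderings,
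\[
|R_i(U)-U_i|+\Delta_i\lesssim m^{-1/2}+\tau_i .
\]
One response changes $\sum\Delta_i$ by at most $2$. So $\sum\Delta_i\lesssim\sqrt n+n|\delta|$, by \eqref{width}, \eqref{disc} and bounded differences. By Taylor's theorem, $S_\theta(Y)-S_\theta(U)$ differs from
\[
G_\theta=\frac1{2m\sqrt n}\sum_i\sum_{j\sim i}W_ia_i'(U_i)\pi_{ij}
\]
by a term that is
\[
\lesssim n^{-1/2}\sum\Delta_i(m^{-1/2}+\tau_i)\lesssim(m^{-1/2}+|\delta|)(1+\sqrt n|\delta|)+m/\sqrt n\doteq0 .
\]
By \eqref{disc}, the $i$th term in the H\'ajek projection of $G_\theta$ is $\lesssim\tau_i/\sqrt n$. Thus \eqref{burk}, \eqref{width} and the projection bound show that $G_\theta$ minus its conditional mean is small. The same argument applies to
\[
N_\theta(Y)-N_\theta(U)=\frac1{m\sqrt n}\sum_{i\sim j,\,r_i<r_j}\pi_{ij}.
\]

\emph{Step 3: the conditional means.} If $\int a=0$, then integrating first over $U_i$ and applying Lemma \ref{deriv} gives
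\begin{equation}\label{mean}
E\{a'(U_i)\pi_{ij}\}=-\int a(F_{T_i})\,dP_{T_j}
=\int_{T_j}^{T_i}\langle a,J_s\rangle\,ds+O(\|a'\|_\infty|T_i-T_j|^2).
\end{equation}
Take $a(u)=u-\frac12$. The integrals telescope by \eqref{tele}, so the mean of $N_\theta(Y)-N_\theta(U)$ is $\lesssim m/\sqrt n+\sqrt n|\delta|^2$. Hence $N_\theta(Y)\doteq0$.

Next take $a=a_i$ and put $B(t)=\int_0^t\gamma$, a Lipschitz function. By \eqref{tele}, \eqref{width}, \eqref{aclose} and \eqref{mean}, the mean of $G_\theta$ is
\[
\doteq\frac1{2m\sqrt n}\sum_i\sum_{j\sim i}W_i\{B(T_i)-B(T_j)\}=\frac1{\sqrt n}\sum_i(W_i-\bar W_i)B(T_i).
\]
With $T_i(\theta)$ in place of $T_i$ this expression is $\lesssim\sum s_i/\sqrt n$, which is small. Subtract that version and apply Lemma \ref{design}, with the truncated mean $\mu_n$ defined there. The mean of $G_\theta$ is then $\doteq-n^{-1/2}\sum_ik_\delta(X_i)$, where
\[
k_\delta(X)=\one\{|W|\le\ell_n\}\{W-\mu_n(T)\}\{B(T+W^\top\delta)-B(T)\}.
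\]

\emph{Step 4: averaging over the covariates.} Condition on the pilots only. We have $k_\delta\lesssim|\delta|$, and its Lipschitz constant in $\delta$ is $\lesssim1$. Hoeffding's inequality on a $1/n$-net gives $n^{-1/2}\sum k_\delta(X_i)\doteq\sqrt nEk_\delta(X)$. Furthermore,
\[
Ek_\delta(X)=\int_0^1E\big[\one\{|W|\le\ell_n\}\{W-\mu_n(T)\}W^\top\gamma(T+xW^\top\delta)\big]\,dx\ \delta .
\]
Replace $\mu_n(T)$ by $\mu_n(T+xW^\top\delta)$, and then replace the conditional density of $T+xW^\top\delta$ by that of $T$. By \eqref{omega}, each replacement changes the matrix by a small amount. What remains differs from $A_n$ only by a small truncation error.
\end{proof}

\begin{proof}[Proof of Theorem \ref{shape}]
By Lemma \ref{mrc}, we may assume $\{|\delta|\le n^{-1/3}\}\subset\Theta_n\subset\{|\delta|\le n^{-1/5}\}$. By Lemma \ref{pilot}, $\Xi_n=\sqrt nA(\theta_n^\circ-\theta_0)+o_p(1)$. Its conditional law tends to $N(0,V)$ in probability, by Lindeberg's theorem.

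Since $L_\theta\lesssim1$, Proposition \ref{linear} gives $M_\theta(U)=\Lambda_\theta(\Xi_n)+o_p(1)$. So $c_\theta$ converges uniformly in probability, to $(\chi^2_{d,\alpha})^{1/2}$ for \eqref{L1} and to $z_\alpha$ for \eqref{L2}. The proposition also gives
\[
M_\theta(Y)\doteq\Lambda_\theta(\Xi_n-\sqrt nA_n\delta).
\]

For \eqref{L1}, acceptance forces $\sqrt n|\delta|=O_p(1)$, because $A$ is nonsingular. In that range $M_\theta(Y)=\sqrt n|V^{-1/2}A(\theta-\theta_n^\circ)|+o_p(1)$, which proves (i).

For \eqref{L2}, acceptance forces $\sqrt n|\delta|\le C\log n$. Proposition \ref{linear}, applied to the second pilot, shows that $\tilde A-A_n$ is small. Hence $v^\top A_n-e^\top$ is small, and in this range
\[
v^\top(\Xi_n-\sqrt nA_n\delta)=\sqrt ne^\top(\theta_n^\circ-\theta)+o_p(1),\qquad v^\top\hat V_\theta v=\sigma^2+o_p(1),
\]
where $\sigma^2=e^\top De$. Thus every accepted $\theta$ has $\sqrt ne^\top(\theta_n^\circ-\theta)\le z_\alpha\sigma+o_p(1)$. Conversely, for each $\epsilon>0$ the point $\theta_n^\circ-(z_\alpha\sigma-\epsilon)e/(|e|^2\sqrt n)$ is accepted with probability tending to one. This proves (ii).
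\end{proof}

\begin{proof}[Proof of Theorem \ref{optimal}]
Let $\mu_*:\R\to\R^d$ be Lipschitz. For $\delta$ near zero, $t\mapsto t-\delta^\top\mu_*(t)$ is increasing. So the parameter $\theta_0+\delta$ and the family $t\mapsto P_{t-\delta^\top\mu_*(t)}$ define a submodel of \eqref{mono}. By Assumption 2 and dominated convergence, it is differentiable in quadratic mean at $\delta=0$, with score $\{W-\mu_*(T)\}J_T(U)$. Let $\cI_*$ be its information.

Take $\delta_n=-x\cI^{-1}e/(\sqrt n\,e^\top\cI^{-1}e)$. Under $\delta_n$, the event in the theorem has probability at most $\alpha$. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2) and the Neyman--Pearson lemma, its probability under $\delta=0$ is at most
\[
\Phi\{(n\delta_n^\top\cI_*\delta_n)^{1/2}-z_\alpha\}+o(1).
\]
Let $\mu_*\to\mu$ in $L^2(g)$, so that $\cI_*\to\cI$. Attainment follows from Theorem \ref{shape}(ii). If $\mu$ is affine, take $\mu_*=\mu$. The submodel then changes only the intercept and the slopes.
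\end{proof}

\section{Extensions}

\subsection{Censored responses}

Suppose that we observe $\min(Y,C)$ and $\one\{Y\le C\}$, where $C$ is independent of $(X,Y)$. Place all uncensored outcomes below all censored ones, and order each group by time. For fixed $C$, the position of the outcome is nondecreasing in $Y$. The observed response therefore satisfies \eqref{mono}, and it inherits Assumption 2. Theorems \ref{cover}--\ref{optimal} apply, with $\cI$ computed from the censored data, since the submodel in the last proof leaves the censoring law fixed.

\subsection{Using the additive structure}

Now consider \eqref{add} with $H$ strictly increasing and a continuous error distribution. All our statistics depend on the responses only through their ranks, so we may take $H$ to be the identity. The law of the ranks does not change when all indices are shifted by the same amount. Abrevaya (2003) used this fact for pairs. We apply it to two-sample statistics of the type studied by Chernoff and Savage (1958).

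A \emph{contrast} is specified by two bounded intervals $I_1,I_2$ with rational endpoints, a rational shift $\nu\ne0$, and a function $\phi(x)=\sin(qx)$ or $\cos(qx)$ with $q$ rational. Put $\eta=n^{-3/4}$. For an interval $I$, let
\[
\hat F_I(y)=\frac1{2\eta n^2}\sum_{i,j}\one\{T_i(\theta)\in I,\ |T_j(\theta)-T_i(\theta)-\nu|\le\eta\}\,\one\{Y_i\le y\},
\]
and define $\hat F_I^+$ in the same way with $Y_j$ in place of $Y_i$. The contrast is
\[
\sqrt n\Big\{\int\phi(\hat F_{I_1})\,d\hat F_{I_2}-\int\phi(\hat F_{I_1}^+)\,d\hat F_{I_2}^+\Big\}.
\]
Enumerate the contrasts so that the $k$th has $|q|\le k$. Let $\Psi_\theta$ be the vector of the first $k_n=\lfloor\log n\rfloor$ of them.

We can write $\hat F_I(y)=n^{-1}\sum w_{I,i}\one\{Y_i\le y\}$ with weights that depend only on the covariates, and likewise $\hat F_I^+$ with weights $w^+_{I,i}$. The estimated influence of observation $i$ on a contrast is
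\begin{equation}\label{infl}
w_{I_2,i}\,\phi(\hat F_{I_1}(y))+w_{I_1,i}\int_{[y,\infty)}\phi'(\hat F_{I_1})\,d\hat F_{I_2}
\end{equation}
minus the same expression with superscripts $+$. Stack these in a vector $\hat\zeta_i(y)$. With $i^+$ the successor of $i$ in the ordering $r(\theta)$, put
\[
\hat\Omega_\theta=\frac1{2n}\sum_{r_i<n}\{\hat\zeta_i(Y_i)-\hat\zeta_i(Y_{i^+})\}^{\otimes2}.
\]

\begin{proc}\
\begin{enumerate}
\item From the first pilot compute the adaptive scores, the matrix $\hat\Omega=\hat\Omega_{\check\theta}$, and the slope $\hat\Gamma$ of $\Psi$ as in \eqref{slope}. Put $\hat\Upsilon=\hat\Gamma^\top(\hat\Omega+\Id/k_n)^{-1}$.
\item Define $M_\theta^+$ by \eqref{stat}, using $S_\theta^+=S_\theta+\hat\Upsilon\Psi_\theta$ in place of $S_\theta$, and $\hat V_\theta^+=\hat V_\theta+\hat\Upsilon\hat\Omega_\theta\hat\Upsilon^\top$ in place of $\hat V_\theta$ in $\Lambda_\theta$. Keep $L_\theta$ unchanged, and use $S^+$ in \eqref{slope}.
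\item Let $c_\theta^+$ be the supremum, over all continuous error distributions, of the $1-\alpha+\alpha/n$ quantile of $M_\theta^+$ when $Y_i=T_i(\theta)+\varepsilon_i$, with covariates and pilots held fixed.
\item Report $\cC_n^+=\{\theta\in\Theta_n:M_\theta^+(Y)\le c_\theta^+\}$, or the corresponding lower bound.
\end{enumerate}
\end{proc}

\begin{assumption}
The density $g$ is continuous and positive on an open interval $\mathcal D$, possibly unbounded, and vanishes outside its closure. The error density is $f=e^{-\varphi}$ with $\varphi\in C^2(\R)$ convex. For some $c,C>0$, the function $\varpi=(1+\varphi'')f$ satisfies
\begin{equation}\label{decay}
\varpi(y)\le Ce^{-c|y-x|}\varpi(x)\qquad\text{whenever }0\le x\le y\text{ or }y\le x\le0 .
\end{equation}
\end{assumption}

By log-concavity, $f$ itself satisfies \eqref{decay}. The condition on $\varpi$ therefore holds if $\varphi''$ is bounded, as for normal and logistic errors. It also holds for $f(x)=\exp(x-e^x)$, which gives the Cox model. It implies Assumption 2, because $\int\varphi'^2f\le\int\varphi''f<\infty$.

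Perturbing the transformation and the error law produces the scores
\begin{equation}\label{tangent}
b'(Y)+b_0'(\varepsilon)-\{b(Y)+b_0(\varepsilon)\}\varphi'(\varepsilon),\qquad b,b_0\in C_c^\infty(\R).
\end{equation}
Let $\mathcal T$ be their closure in $L^2$, and let $\Pi$ denote orthogonal projection. The efficient score and information of the additive model are
\[
s^*=W\varphi'(\varepsilon)-\Pi_{\mathcal T}\{W\varphi'(\varepsilon)\},\qquad\cI_+=E(s^*)^{\otimes2}.
\]

\begin{thm}\label{additive}
Consider \eqref{add} with $H$ strictly increasing and a continuous error distribution.
\begin{enumerate}
\item[(i)] For every $n>2m$ and every design, $\cC_n^+$ has conditional coverage at least $1-\alpha$.
\item[(ii)] Under Assumptions 1, 3 and 4, with $m$ as in Theorem \ref{shape}, both conclusions of that theorem hold for Algorithm 2, with $D=\cI_+^{-1}$ and $\theta_n^\circ=\theta_0+n^{-1}\cI_+^{-1}\sum s_i^*$.
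\item[(iii)] Under the same assumptions, the inequality of Theorem \ref{optimal} holds with $\cI_+$ in place of $\cI$ for all bounds that are valid throughout this additive model.
\end{enumerate}
\end{thm}

\begin{proof}
Part (i) follows from the definition of $c^+_{\theta_0}$ and the bound $P(\theta_0\notin\Theta_n)\le\alpha/n$.

For (ii), let $\chi$, $\Gamma$ and $\Omega$ be as in Lemma \ref{contrast}. Let $\mathcal S$ be the closed span of the influence functions $\chi_1,\chi_2,\dots$ of all contrasts, and put $s^\dagger=\Pi_{\mathcal S}\{\mu(T)\varphi'(\varepsilon)\}$. The vector $\{W-\mu(T)\}\varphi'(\varepsilon)$ is orthogonal to every function of $(T,\varepsilon)$. So Lemma \ref{complete} gives
\[
s^*=\{W-\mu(T)\}\varphi'(\varepsilon)+s^\dagger,\qquad\cI_+=\cI+E(s^\dagger)^{\otimes2}.
\]
By Lemma \ref{contrast}(ii) for the first pilot, $\hat\Upsilon$ differs by a small amount from $\Upsilon=\Gamma^\top(\Omega+\Id/k_n)^{-1}$, and $\|\hat\Upsilon\|\lesssim1$. Row $j$ of $\Upsilon$ minimizes $E(s_j^\dagger-x^\top\chi)^2+|x|^2/k_n$ over $x$. This minimum tends to zero, so $\Upsilon\chi\to s^\dagger$ in $L^2$. Proposition \ref{linear} and Lemma \ref{contrast}(ii) now give
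\[
S_\theta^+(Y)\doteq\Xi_n^+-\sqrt nA_n^+\delta,\qquad \Xi_n^+=n^{-1/2}\sum s_i^*+o_p(1),
\]
where $A_n^+=A_n+\hat\Upsilon\Gamma$ and $\hat V_\theta^+$ both tend to $\cI_+$. The proof of Theorem \ref{shape} applies once $c_\theta^+$ is shown to have the same uniform limit as $c_\theta$.

To this end, let $Y_i=T_i(\theta)+\varepsilon_i$, where $\theta$ and the error distribution function $F_\varepsilon$ may vary with $n$, and let $U_i=F_\varepsilon(\varepsilon_i)$. Since $\hat V_\theta^+\succeq\hat V_\theta$, inequality \eqref{dom} gives
\begin{equation}\label{domplus}
M_\theta^+(Y)\le\Lambda_\theta\{S_\theta(U)+\hat\Upsilon\Psi_\theta(Y)\}+L_\theta N_\theta(U).
\end{equation}
The last term is small. By \eqref{hajek} and Lemma \ref{contrast}(i), the argument of $\Lambda_\theta$ is within $o_p(1)$ of a sum of $n$ independent centered terms, each $\lesssim n^{-1/2}$. The covariance of that sum is $\hat V_\theta^++o_p(1)$, and it eventually exceeds $\cI/2$. By Lyapunov's theorem the right side of \eqref{domplus} converges in law to $|N(0,\Id)|$ for \eqref{L1} and to $N(0,1)$ for \eqref{L2}, uniformly in $\theta$ and $F_\varepsilon$. This bounds $c_\theta^+$ from above.

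If $F_\varepsilon$ is normal with variance growing fast enough, then $Y$ and $U$ have the same ranks with probability tending to one. Equality then holds in \eqref{domplus}, which gives the matching lower bound.

For (iii), take $\R^d$-valued $b,b_0\in C_c^\infty$. Define a submodel by
\[
Y+\delta^\top b(Y)=T(\theta_0+\delta)+\varepsilon_\delta,\qquad\varepsilon_\delta+\delta^\top b_0(\varepsilon_\delta)=\varepsilon .
\]
Its root densities are continuously differentiable in $\delta$ and its information is continuous. So it is differentiable in quadratic mean (van der Vaart, 1998, Lemma 7.6). Its score is $W\varphi'(\varepsilon)$ plus \eqref{tangent}, which can be made arbitrarily close to $s^*$. Conclude as in Theorem \ref{optimal}.
\end{proof}

\section{Numerical results}

The limiting variances have closed forms when $H$ is strictly increasing and $X$ is nonsingular normal. Then $\Sigma(t)$ is constant and $\mu$ is affine. With Wilcoxon scores,
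\[
D=\frac{\int f'^2/f}{12(\int f^2)^2}\ \cI^{-1}.
\]
Sherman's covariance, which the smoothed MRC estimator shares, is the matrix $D$ for $K_t(u)=g(t)(2u-1)$. It is larger by the further factor $Eg(T)^2/\{Eg(T)\}^2=2/\sqrt3$. Table 1 lists these values; they are computed from the formulas and are not simulation results. Its last row corresponds to Design I of Zhang et al. (2013).

\begin{center}
Table 1. Limiting variance divided by the information bound\\[4pt]
\begin{tabular}{lccc}
Errors & Smoothed MRC & Wilcoxon scores & Adaptive scores\\\hline\hline
Logistic & 1.15 & 1 & 1\\
Normal & 1.21 & 1.05 & 1\\
Extreme value & 1.54 & 1.33 & 1
\end{tabular}
\end{center}

\section{Discussion}

In both algorithms, the window size and the pilot estimates affect the size of the confidence set and never its coverage guarantee. Algorithm 1 needs only random permutations for calibration. Its coverage is also kept if $\max Q_n$ is replaced by the best value found by a heuristic search, since this enlarges $\Theta_n$.

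The efficiency statements are first order and hold at each fixed distribution with $d$ fixed. We make no claim about the sample size at which they become accurate. Theorem \ref{additive} is an attainability result, as we give no practical method for computing $c_\theta^+$. Censoring that depends on the covariates, as in Khan and Tamer (2007), is not covered.

\appendix
\section{Lemmas and Proofs}

The conventions of Section 2.3 remain in force. Lemmas \ref{deriv}--\ref{pilot} use \eqref{mono} and Assumptions 1--3. Lemmas \ref{contrast} and \ref{complete} use the conditions of Theorem \ref{additive}(ii).

\begin{lemma}\label{deriv}
The total variation distance between $P_s$ and $P_t$ is at most $C|s-t|$. For Lipschitz $a$ with $\int a=0$,
\[
\int a(F_t)\,dP_{t+x}=\int_t^{t+x}\langle a,J_s\rangle\,ds+O(\|a'\|_\infty x^2).
\]
For almost every $t$, $k_0(t)=\langle2u-1,J_t\rangle$ is positive unless $J_t=0$.
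\end{lemma}

\begin{proof}
For bounded $k$, the function $s\mapsto\int k\,dP_s$ is Lipschitz, with derivative $\int kJ_s(F_s)\,dP_s$. This gives the first claim and $\int J_s=0$. For the second, take $k=a(F_t)$ and use $|a(F_t)-a(F_s)|\le C\|a'\|_\infty|t-s|$. Taking $k$ to be the indicator of a half-line shows, by \eqref{mono}, that $\int_0^uJ_t\le0$ for all $u$. Finally, $k_0(t)=-2\int_0^1(\int_0^uJ_t)\,du$.
\end{proof}

\begin{lemma}\label{mrc}
With probability tending to one, $\{|\delta|\le n^{-1/3}\}\subset\Theta_n\subset\{|\delta|\le n^{-1/5}\}$. Also $\check\theta-\theta_0=O_p(n_0^{-1/4})$.
\end{lemma}

\begin{proof}
Almost surely, for every $\theta$, at most $d+1$ observations share an index value. Indeed, any $d+2$ of the vectors $(1,W_i)$ are linearly dependent, and a common value would impose the same linear relation on the $Z_i$.

Thus $Q_n$ is within $O(1/n)$ of a U-process indexed by a Vapnik--Chervonenkis (VC) class of sets. Such a process is uniformly within $O_p(n^{-1/2})$ of its mean $Q$ (Sherman, 1994). It suffices to prove that
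\[
c\min(|\delta|^2,1)\le Q(\theta_0)-Q(\theta_0+\delta)\le C|\delta|^2\qquad\text{for all }\delta\in\R^d.
\]
The difference equals
\[
E\Big[\one\{0<T_2-T_1<(W_1-W_2)^\top\delta\}\int(2F_{T_1}-1)\,dP_{T_2}\Big].
\]
On the indicated event the integral lies between $0$ and $C(T_2-T_1)$. Since $g(\cdot\mid w)$ is uniformly bounded, the upper bound follows. The difference is also nondecreasing along rays.

Suppose that $\delta\to0$ and $\delta/|\delta|\to x$. By Lemma \ref{deriv} and Fatou's lemma, the lower limit of the difference divided by $|\delta|^2$ is at least
\[
\tfrac12\int k_0(t)\,x^\top\Sigma(t)x\,g(t)^2\,dt .
\]
This is positive by Assumption 3. Compactness of the sphere gives the lower bound.
\end{proof}

Put $\rho=n^{-1/6}$ and
\[
\omega(t)=E\sup_{|x|\le\rho}|g(t+x\mid W)-g(t\mid W)|,\qquad
\mu_n(t)=\frac{E[W\one\{|W|\le\ell_n\}g(t\mid W)]}{g(t)},
\]
where $g(t)=Eg(t\mid W)$ and $0/0=0$. By the exponential moment, $E|\mu_n(T)-\mu(T)|^2=o(n^{-2})$.

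\begin{lemma}\label{design}
The average $n^{-1}\sum|\bar W_i-\mu_n(T_i)|^2$ is small. Moreover, if $g(t)>0$ and $|x|\le\rho$, then
\begin{equation}\label{omega}
|\mu_n(t+x)-\mu_n(t)|\le2\ell_n\,\omega(t)/g(t),\qquad\text{and}\qquad\int\omega\le C\rho .
\end{equation}
\end{lemma}

\begin{proof}
The bound on $\int\omega$ follows from bounded variation and Fubini's theorem. The other part of \eqref{omega} follows from an elementary ratio bound: if $|x|\le y$, $|x-x_0|\le\epsilon$, $|y-y_0|\le\epsilon$ and $y_0>0$, then $|x/y-x_0/y_0|\le2\epsilon/y_0$.

We use the relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). For a fixed VC class, with probability tending to one, the empirical measure $\mathbb P_n$ satisfies, for all sets $\mathcal B$ in the class,
\begin{equation}\label{vc}
|\mathbb P_n\mathcal B-P\mathcal B|\le C\{\min(\mathbb P_n\mathcal B,P\mathcal B)\log n/n\}^{1/2}+C\log n/n .
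\end{equation}
Consider $i$ with $m<r_i\le n-m$ and $s_i\le\rho/2$. By \eqref{width}, the number of other $i$ is $\lesssim m/\rho\le n^{2/3}$. Up to $2d+3$ points, the neighbors of $i$ are the observations with $T_j(\theta)\in I$, where $I$ is the interval they span.

Apply \eqref{vc} to the slab $\{T(\theta)\in I\}$ and to its intersections with $\{|W|\le\ell_n,\ \pm e_k^\top W>x\}$. Integrating over $0<x<\ell_n$ gives
\[
\bar W_i-E[W\one\{|W|\le\ell_n\}\mid T(\theta)\in I]\lesssim m^{-1/2}.
\]
For $|k|\le1$, the quantities $|I|^{-1}E[k(W)\one\{T(\theta)\in I\}]$ and $E[k(W)g(t\mid W)]$ at $t=T_i$ differ by at most $\omega(T_i)+1/n$. The ratio bound now yields
\[
\bar W_i-\mu_n(T_i)\lesssim m^{-1/2}+\{\omega(T_i)+1/n\}/g(T_i).
\]
The last term, restricted to $|T_i|\le\ell_n$, has mean at most $C\rho+2\ell_n/n$. The left side never exceeds $2\ell_n$, so Markov's inequality completes the proof.
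\end{proof}

\begin{lemma}\label{pilot}
The function $\hat J_t(u)$, its first two derivatives in $u$ and its Lipschitz constant in $t$ are $\lesssim1$. With probability tending to one, $\sup_t\|\hat J_t\|\le C$. Also $\int\|\hat J_t-K_t\|^2g(t)\,dt\to0$ in probability.
\end{lemma}

\begin{proof}
Only the adaptive scores need proof, and the first claim is immediate from \eqref{Jhat}. Apply \eqref{vc} in the first pilot to intersections of a slab, $\{|W|\le\ell_n\}$ and a half-line for $Y$. For each usable cell, $\hat F_k$ is then uniformly within a small distance of a mixture of the $F_t$ with $|t-kh|\le2n^{-1/6}$. Hence $\|\hat F_k-F_{kh}\|_\infty$ is small, uniformly over usable cells.

The function $\phi_l(F_{kh})$ has variation $O(l)$. By Lemma \ref{deriv}, the $l$th coefficient in \eqref{Jhat} is therefore
\[
h^{-1}\int_{kh}^{kh+h}\langle\phi_l,J_s\rangle\,ds+O(lh).
\]
The squares of these errors sum to $O(1/\log n)$. Thus $\hat J_{kh}$ is within $o(1)$ of the truncated cosine series of $h^{-1}\int_{kh}^{kh+h}J_s\,ds$. In particular it is bounded in $L^2$.

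Let $t$ be a Lebesgue point of $s\mapsto J_s$ at which $g$ is continuous and positive. The three cells that determine $\hat J_t$ are usable with probability tending to one, so $\hat J_t\to J_t$ in probability. Dominated convergence finishes the proof.
\end{proof}

Let $\zeta_i$ be $\hat\zeta_i$ with each $\hat F_I,\hat F_I^+$ replaced by its conditional mean given the covariates. Define population weights and functions by
\begin{gather*}
w_I(t)=\one_I(t)g(t+\nu),\qquad w_I^+(t)=\one_I(t-\nu)g(t-\nu),\\
F_I(y)=\int_Ig(t)g(t+\nu)F_\varepsilon(y-t)\,dt,\qquad F_I^+(y)=F_I(y-\nu),
\end{gather*}
with $F_\varepsilon$ the true error distribution function. Substituting them in \eqref{infl} and its $+$ version gives a vector $\zeta(t,y)$. Put $\chi=\zeta(T,Y)-E\{\zeta(T,Y)\mid T\}$.

\begin{lemma}\label{contrast}
(i) Let $Y_i=T_i(\theta)+\varepsilon_i$. The following quantities are small in $\|\cdot\|_2$, uniformly over continuous error distributions:
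\[
\Psi_\theta-n^{-1/2}\sum\{\zeta_i(Y_i)-E\zeta_i(Y_i)\},\qquad\hat\Omega_\theta-n^{-1}\sum\Var\zeta_i(Y_i),
\]
and the conditional covariance of $n^{-1/2}\sum\zeta_i(Y_i)$ with the normalized sum in \eqref{hajek}.

(ii) Put $\Gamma=E\{\chi\varphi'(\varepsilon)W^\top\}$ and $\Omega=E\chi^{\otimes2}$. Under the true law, $\hat\Omega_\theta-\Omega$ is small and
\[
\Psi_\theta\doteq n^{-1/2}\sum\chi(T_i,Y_i)-\sqrt n\,\Gamma\delta .
\]
\end{lemma}

\begin{proof}
\emph{Weights.} Let $\hat g(t)=(2\eta n)^{-1}\#\{j:|T_j(\theta)-t|\le\eta\}$. By \eqref{vc}, $\hat g$ and hence all weights are bounded. The same inequality gives $|\hat g(s)-g(t)|\le\omega(t)+n^{-c}$ for $|s-t|\le\rho/2$. Also $E\omega(T\pm\nu)\le C\rho$, and $T$ lies within $\rho$ of a given point with probability $O(\rho)$. Markov's inequality, summed over the $k_n$ contrasts, shows that
\begin{equation}\label{weights}
n^{-1}\sum_i\sup_{|t-T_i|\le\rho/2}|w_{I,i}-w_I(t)|\quad\text{is small,}
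\end{equation}
and likewise for $w^+$. The weights are determined by the signs of $O(k_nn^2)$ affine functions of $\theta$, so they take polynomially many forms.

\emph{Linearization.} Let the responses be independent with any continuous laws. By symmetrization and Doob's inequality, each $\hat F_I$ is within $C_pn^{-1/2}$ of its mean in the $L^p$ norm of the supremum. Expand $\phi(\hat F_{I_1})$ about that mean and apply the projection bound to the resulting double sum. This gives
\[
\Psi_\theta=\sqrt n\,\Psi^0+n^{-1/2}\sum\{\zeta_i(Y_i)-E\zeta_i(Y_i)\}+\text{a term of norm }\lesssim n^{-1/2},
\]
where $\Psi^0$ is the vector of differences of integrals evaluated at the mean functions. Similarly, by one-dependence, $\hat\Omega_\theta$ is within $\lesssim n^{-1/2}$ of $(2n)^{-1}\sum E\{\zeta_i(Y_i)-\zeta_i(Y_{i^+})\}^{\otimes2}$.

Each coordinate of $\zeta_i$ is a combination, with bounded coefficients, of four functions of $y$ that do not depend on $i$ and have size and variation $\lesssim1$. Let $k$ be one of these functions or a product of two. In case (i), stochastic monotonicity gives $\sum|Ek(Y_i)-Ek(Y_{i^+})|\le\mathrm{TV}(k)$. In case (ii), this sum is $\lesssim1+n|\delta|$ by Lemma \ref{deriv}. In both cases $\hat\Omega_\theta-n^{-1}\sum\Var\zeta_i(Y_i)$ is small.

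\emph{Part (i).} For any error law,
\[
|E\hat F_I(y)-E\hat F_I^+(y+\nu)|\le n^{-1}\sum_iw_{I,i}P\{|T_i(\theta)+\varepsilon-y|\le\eta\}\le C\eta,
\]
because $\hat g$ is bounded. Integration by parts gives $\sqrt n\Psi^0\lesssim\sqrt n\eta=n^{-1/4}$.

Put $x_i(u)=\zeta_i\{T_i(\theta)+F_\varepsilon^{-1}(u)\}$ for the error law under consideration. By \eqref{tele}, the covariance in (i) equals $n^{-1}\sum\int\psi_i(x_i-\bar x_i)^\top du$. By \eqref{weights}, we may replace the weights by their population versions at $T_i(\theta)$. Then $x_i(u)$ is a function of $T_i(\theta)$ with variation $\lesssim1$, and \eqref{bv} shows that the covariance is small.

\emph{Part (ii).} Move the law of each $Y_i$ from $P_{T_i}$ to $P_{T_i(\theta)}$. The mean functions change by $\lesssim|\delta|$ in total variation, and after the move $\Psi^0\lesssim\eta$ by part (i). Taylor's theorem therefore gives, under the true law,
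\[
\Psi^0+n^{-1}\sum_i\int\zeta_i\,d(P_{T_i(\theta)}-P_{T_i})\lesssim\eta+|\delta|^2 .
\]
The derivative of $t\mapsto\int\zeta_i\,dP_t$ is $\int f(y-t)\,d\zeta_i(y)$. Finite Fisher information makes $f$ H\"older of order $1/2$. So the $i$th summand equals $E\{\zeta_i(Y_i)\varphi'(\varepsilon_i)\}W_i^\top\delta$ up to an error $\lesssim|\delta|^{3/2}$.

By \eqref{weights} and the uniform $n^{-1/2}$ bound for weighted empirical distribution functions of the $T_i$, the average of $\|\zeta_i-\zeta(T_i,\cdot)\|_\infty^2$ is small. We may thus replace $\zeta_i$ by $\zeta(T_i,\cdot)$ in the slope, in the variance and, by \eqref{burk}, in the linear term. Chebyshev's inequality for the remaining averages completes the proof.
\end{proof}

\begin{lemma}\label{complete}
In $\mathcal L=\{s(T,\varepsilon)\in L^2:E(s\mid T)=0\}$, the orthogonal complement of $\mathcal S$ is $\mathcal T$.
\end{lemma}

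\begin{proof}
\emph{The form of an orthogonal element.} For $s\in\mathcal L$ define $u$ by
\[
u(t,y)f(y-t)=\int_{-\infty}^{y-t}s(t,x)f(x)\,dx .
\]
Put $u_\nu(t,y)=u(t,y)-u(t+\nu,y+\nu)$ and $\varrho(t,y)=g(t)g(t+\nu)f(y-t)$. Integration by parts shows that the inner product of $s$ with the influence function of a contrast is
\[
\int\phi'(F_{I_1}(y))\int_{I_1}\int_{I_2}\varrho(t_1,y)\varrho(t_2,y)\{u_\nu(t_1,y)-u_\nu(t_2,y)\}\,dt_2\,dt_1\,dy .
\]
For the scores \eqref{tangent} we have $u=b(y)+b_0(y-t)$, and this expression vanishes. Hence $\mathcal T\perp\mathcal S$.

Conversely, let $s\perp\mathcal S$. The function $F_{I_1}$ is either zero or strictly increasing. By uniqueness of Fourier transforms, the inner double integral vanishes for almost all $y$. Varying the intervals shows that $u_\nu(t,y)$ does not depend on $t\in\mathcal D\cap(\mathcal D-\nu)$.

Both $u$ and $\partial_yu$ are locally square integrable on $\mathcal D\times\R$. Dividing by $\nu$ and letting $\nu\to0$ gives $\partial_t(\partial_t+\partial_y)u=0$ in the sense of distributions. Therefore $u(t,y)=b(y)+b_0(y-t)$ for some distributions $b,b_0$. Integrating against a test function in $t$ shows that $b\in H^1_{\rm loc}$, and then also $b_0\in H^1_{\rm loc}$. Thus $s$ has the form \eqref{tangent}, except that $b$ and $b_0$ need not be smooth or compactly supported.

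\emph{A norm comparison.} Put $\|k\|_*^2=\int(k'^2f+k^2\varpi)$. For compactly supported $k\in H^1$, integration by parts gives
\[
\int(k'-\varphi'k)^2f=\int(k'^2+\varphi''k^2)f .
\]
The right side is equivalent to $\|k\|_*^2$. Indeed, a log-concave law on $\R$ satisfies $\Var k(\varepsilon)\le CEk'(\varepsilon)^2$ (Bobkov, 1999), and $\varphi''$ is bounded away from zero on some interval.

Cutting off $k$ now shows that $\|k'-\varphi'k\|_{L^2(f)}\le\|k\|_*$ for every $k\in H^1_{\rm loc}$. In the other direction, approximate $s(t,\cdot)$ in $L^2(f)$ by compactly supported functions of mean zero. Fatou's lemma gives, for almost all $t\in\mathcal D$,
\begin{equation}\label{star}
\|b(t+\cdot)+b_0\|_*\le C\|s(t,\cdot)\|_{L^2(f)} .
\end{equation}

\emph{Separating $b$ from $b_0$.} Choose $t_1<t_2$ at which \eqref{star} holds with a finite right side. Put $\Delta=t_2-t_1$ and $k=b(t_2+\cdot)$. Then $k_1=k-k(\cdot-\Delta)$ has $\|k_1\|_*<\infty$. Telescoping gives, up to a periodic function on each half-line,
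\[
k(x)=\sum_{0\le j\le x/\Delta}k_1(x-j\Delta)\quad(x\ge0),\qquad
k(x)=-\sum_{1\le j\le|x|/\Delta}k_1(x+j\Delta)\quad(x<0).
\]
The same identities hold for the derivatives. Both $\varpi$ and $f$ satisfy \eqref{decay}. So the weighted $L^2$ norms of the summands decay geometrically in $j$, and the periodic terms have finite norms. Hence $\|k\|_*<\infty$, and \eqref{star} at $t_2$ gives $\|b_0\|_*<\infty$.

Squaring \eqref{star} and integrating against $g$ now gives
\[
\int\{b'^2\,(g*f)+b^2\,(g*\varpi)\}=\int\|b(t+\cdot)\|_*^2\,g(t)\,dt<\infty .
\]
Cutting off and mollifying approximates $b$ in this norm, and $b_0$ in $\|\cdot\|_*$, by functions in $C_c^\infty$. By the norm comparison, the corresponding scores \eqref{tangent} converge to $s$. Thus $s\in\mathcal T$.
\end{proof}

\end{document}
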